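\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\OO}{\mathcal O}
\newcommand{\UU}{\mathcal U}

\title{Lower bounds in the bilinear optimal control of a chemotaxis model:\\ The barriers created by the Volume-Filling Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the bilinear control problem of Chamoun, Saad, Sayah and Serhal for a planar chemotaxis system with two-sidedly degenerate diffusion and volume filling. We ask how far the optimal cost can be lowered by enlarging the constraint $|f|\le R$. For smooth targets compatible with the initial data, the boundary conditions and the conservation of mass, we bound the cost from below by an explicit concave maximization problem. The bound holds for all weak solutions and all control regions. It is attained, up to a constant factor, when the control is unpenalized and acts on the whole domain, the target density avoids vacuum and saturation, and some mild further conditions hold. The cost then lies between the orders $R^{-2/3}$ and $R^{-1/2}$, and its order is decided by the set where the target density is a critical point of the chemotactic coefficient. If cells must cross a non-degenerate curve of critical density, the order is exactly $R^{-5/8}$. For targets that create vacuum or saturation, the decay exponent can be arbitrarily small, depending on the coefficients.
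\end{abstract}

\section{Introduction}

Many cells steer their motion by the gradient of a chemical that they secrete themselves. The standard description of this behaviour is the Keller--Segel system. Hillen and Painter \cite{HP} took the size of the cells into account by letting the chemotactic response vanish at a maximal density. This is the volume-filling effect.\\

\noindent Chamoun, Saad, Sayah and Serhal \cite{CSSS} proposed to guide such a population through a bilinear control of the chemical. Let $\Omega\subset\mathbb R^2$ be a bounded domain with outer normal $\nu$, let $\Omega_c\subset\Omega$ and let $Q_T=(0,T)\times\Omega$. The cell density $N$ and the concentration $C$ satisfy
\begin{equation}\label{sys}
\begin{cases}
\partial_tN-\nabla\cdot(a(N)\nabla N)+\nabla\cdot(\chi(N)\nabla C)=0&\text{in }Q_T,\\
\partial_tC-\Delta C=\alpha N-\beta C+fC1_{\Omega_c}&\text{in }Q_T,\\
a(N)\partial_\nu N=\partial_\nu C=0&\text{on }(0,T)\times\partial\Omega,\\
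N(0)=N_0,\quad C(0)=C_0&\text{in }\Omega.
\end{cases}
\end{equation}
Both $a$ and $\chi$ vanish at vacuum ($N=0$) and at saturation ($N=1$). Given targets $N_d$ and $C_d$, one minimizes
\begin{equation}\label{cost}
J(N,C,f)=\frac{\gamma_N}2\iint_{Q_T}|N-N_d|^2+\frac{\gamma_C}2\iint_{Q_T}|C-C_d|^2+\frac{\gamma_f}2\int_0^T\!\!\int_{\Omega_c}f^2
\end{equation}
over the controls with values in a bounded interval. We take this interval to be $[-R,R]$ and denote the optimal value by $V(R)$.\\

\noindent Without control, the degenerate model was analyzed in \cite{LW,BKU}, and a related system in the recent paper \cite{GJZ}. For bilinear control with linear diffusion, existence of optimal controls and first-order conditions were obtained in \cite{GMR,BGPR,GMRV}. In the degenerate setting, \cite[Theorem 4.1]{CSSS} gives an optimal control for every $R$ and every $\gamma_f\ge0$, and \cite[Section 4.2]{CSSS} derives an optimality system. These results do not say how good the optimal control is, or how much is lost through the constraint. We know of no published estimate of $V(R)$ in terms of $R$.\\

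\noindent In this paper we bound $V(R)$ from below, and we show by a construction that the bound is sharp under assumption \eqref{H4} below. The following heuristic explains the answer. To follow a target that does not solve the cell equation, the control must create an additional mean flux $j$ of cells while both $N$ and $C$ stay close to their targets. A chemical wave of small amplitude $\eta$, wavelength $\lambda$ and speed $1/\lambda$ needs a control of size $\eta/\lambda^2$. It costs $\eta^2$ and carries a flux of order $\chi'(N_d)\eta^2/\lambda$. Alternatively, one can send rare pulses of fixed amplitude and width $R^{-1/2}$. The two prices for the flux $j$ are
\[
R^{-2/3}\,|j/\chi'(N_d)|^{4/3}\quad\text{(waves)},\qquad R^{-1/2}\,|j|\quad\text{(pulses)}.
\]
For the classical coefficient $\chi(N)=N$, waves are cheaper when $R$ is large. With volume filling, Rolle's theorem gives a density at which $\chi'=0$. This density is a barrier for waves, and the competition between the two mechanisms near the barrier produces new exponents. Our lower bound shows that no other mechanism gives a better order.\\

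\noindent Transport by travelling waves is well known in physics, as travelling-wave chemotaxis \cite{Gol} and as stochastic Stokes drift \cite{JL}. For particles with exclusion, the reversal of the current with the density was found in \cite{CD}, and related phase transitions in \cite{DDEM}. These works study prescribed periodic potentials. The use of fast oscillations to follow a non-admissible path comes from nonholonomic control \cite{Liu}, and the decomposition of an error into plane waves goes back to Nash \cite{Nash}. Lemma \ref{grad} is a parabolic version of the pointwise interpolation inequalities of \cite{MS}.\\

\noindent The remaining sections are arranged in this way:
\begin{itemize}
\item Section 2 contains the assumptions and the statements.
\item Section 3 proves the lower bounds.
\item Section 4 constructs controls that match the general lower bound.
\item Section 5 computes the decay rates, gives examples and draws consequences for the results of \cite{CSSS}.
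\item Section 6 concludes.
\end{itemize}

\section{Preliminaries and Main results}

Throughout, $\Omega$ is connected with smooth boundary, $\alpha,\beta,\gamma_N,\gamma_C>0$, and $A(s)=\int_0^sa$. For smooth targets we set
\[
\rho:=\partial_tN_d-\Delta A(N_d)+\nabla\cdot(\chi(N_d)\nabla C_d),\qquad \sigma:=\chi'(N_d).
\]
Thus $\rho$ is the defect of the targets in the cell equation. Our general assumptions are
\begin{align}
&a,\chi\in\mathcal C^\infty[0,1],\qquad a=\chi=0\text{ at }0\text{ and }1,\qquad a,\chi>0\text{ on }(0,1),\label{H1}\\
&N_d,C_d\in\mathcal C^\infty(\overline{Q_T}),\qquad 0\le N_d\le1,\qquad C_d\ge0,\qquad\partial_\nu N_d=\partial_\nu C_d=0,\label{H2}\\
&N_d(0)=N_0,\qquad C_d(0)=C_0,\qquad\textstyle\int_\Omega N_d(t)=\int_\Omega N_0\text{ for all }t,\qquad\rho\not\equiv0.\label{H3}
\end{align}
For the matching construction we also assume
\begin{equation}\label{H4}
\begin{gathered}
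\Omega_c=\Omega,\qquad\gamma_f=0,\qquad0<N_d<1\text{ and }C_d>0\text{ on }\overline{Q_T},\\
\rho(0,\cdot)=0,\qquad\chi\text{ is constant on no interval}.
\end{gathered}
\end{equation}

\begin{definition}[{\cite[Definition 2.1]{CSSS}}]
A pair $(N,C)$ is a weak solution of \eqref{sys} if $0\le N\le1$, $0\le C\in L^\infty(Q_T)$,
\[
A(N),\,C\in L^2(0,T;H^1(\Omega)),\qquad\partial_tN,\,\partial_tC\in L^2(0,T;(H^1(\Omega))'),
\]
the initial data are attained, and both equations hold in variational form against all test functions in $L^2(0,T;H^1(\Omega))$. Here $a(N)\nabla N$ means $\nabla A(N)$.
\end{definition}

\noindent The value $V(R)$ is the infimum of $J$ over all weak solutions with $|f|\le R$, so uniqueness of solutions is not needed. Let $\UU=L^\infty(0,T;W^{1,\infty}(\Omega))$ and
\begin{equation}\label{S}
S(R):=\sup\Big\{\iint_{Q_T}\big(\rho u-R^{1/2}|\sigma\nabla u|^4\big)\ :\ u\in\UU,\ |\nabla u|\le1\Big\}.
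\end{equation}
The letter $K$ denotes positive constants that depend on the data, but not on $R$ or $f$. The sign $\asymp$ means equality up to such constants. All estimates are stated for sufficiently large $R$.

\begin{theorem}\label{main}
Assume \eqref{H1}--\eqref{H3}. For every control region and every $\gamma_f\ge0$,
\[
V(R)\ge K^{-1}R^{-1/2}S(R).
\]
If \eqref{H4} also holds, then $V(R)\asymp R^{-1/2}S(R)$.
\end{theorem}

\noindent Nothing is assumed here about the zero set of $\sigma$. The next theorem shows how this set determines the rate.

\begin{theorem}\label{rates}
Assume \eqref{H1}--\eqref{H4}. Then $K^{-1}R^{-2/3}\le V(R)\le KR^{-1/2}$. Moreover:
\begin{enumerate}
\item[(i)] $V(R)\asymp R^{-2/3}$ if and only if there is $v\in L^{4/3}(Q_T)^2$ such that $\iint\rho u=\iint\sigma v\cdot\nabla u$ for all $u\in\UU$. This is the case if $\sigma$ has no zero in $\overline{Q_T}$.
\item[(ii)] $V(R)\asymp R^{-1/2}$ if and only if there is $u\in\UU$ with $\sigma\nabla u=0$ and $\iint\rho u\ne0$.
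\item[(iii)] Suppose that $|\sigma|\asymp|\omega|^m$, where $m\ge1$ is an integer and $\omega\in\mathcal C^\infty(\overline{Q_T})$ satisfies $(\partial_t\omega,\nabla\omega)\neq0$ on $\{\omega=0\}$. Suppose also that $\int_{\{\omega(t,\cdot)>0\}}\rho(t,x)\,dx\ne0$ for a set of times of positive measure. Then
\[
V(R)\asymp R^{-\frac12-\frac1{8m}}.
\]
In particular, a simple barrier ($m=1$) gives $V(R)\asymp R^{-5/8}$.
\end{enumerate}
\end{theorem}

\noindent All these rates occur for the single model $a(s)=s(1-s)$, $\chi=a^2$; see Remark \ref{ex}. Near the two degenerate densities, the cost can be much larger.

\begin{theorem}\label{deg}
Assume \eqref{H1}--\eqref{H3}. Suppose that $a(s)\ge K^{-1}s^k$ and $\chi(s)\le Ks^r$ near $s=0$, with $2r>k+2$. If $\min N_0>0$ and $N_d=0$ on a subset of $Q_T$ of positive measure, then
\[
V(R)\ge K^{-1}R^{-2/(2r-k-2)}.
\]
The symmetric statement holds at $s=1$.
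\end{theorem}

\noindent For $a(s)=s(1-s)$ and $\chi=a^r$ with an integer $r\ge2$, the uniqueness condition \cite[(2.6)]{CSSS} holds and the exponent is $2/(2r-3)$. Taking $r\geq4$ shows that the condition $0<N_d<1$ cannot be removed from \eqref{H4}.

Our last result marks two limits of the theory in \cite{CSSS}.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Under \eqref{H1}--\eqref{H4}, $J$ has no minimizer over $f\in L^\infty(Q_T)$. Hence the constraint cannot be dropped from \cite[Theorem 4.1]{CSSS}.
\item[(b)] Let $a,\chi,\Omega_c,\gamma_f$ be as in \eqref{H1} and \eqref{H4}. There are smooth data for which $f=0$ satisfies the optimality system of \cite[Section 4.2]{CSSS} for every $R$ and has a fixed positive cost, while $V(R)\to0$.
\end{enumerate}
\end{corollary}

\noindent From now on we write
\[
\delta=R^{-1/6},\qquad\ell=R^{-1/2}=\delta^3.
\]
By \eqref{H2} and \eqref{H3}, $\int_\Omega\rho(t)=0$. We may therefore take $u(t)$ of zero mean in \eqref{S}, so that $|u|\le K$. Using this, and testing with a small fixed multiple of $\delta\rho$, we find
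\begin{equation}\label{S1}
K^{-1}\delta\le S(R)\le K.
\end{equation}
For $\Lambda\ge1$, replacing $u$ by $u/\Lambda$ gives
\begin{equation}\label{S2}
S(R)\le\Lambda S(\Lambda^6R),\qquad\iint\big(\rho u-\Lambda^{-3}\ell^{-1}|\sigma\nabla u|^4\big)\le\Lambda S(R)\quad\text{if }|\nabla u|\le\Lambda.
\end{equation}
We shall use the gradient bound for the Neumann heat kernel of $\Omega$ \cite{EI}:
\begin{equation}\label{heat}
|\nabla_x\mathcal G(s,x,y)|\le Ks^{-3/2}e^{-|x-y|^2/(Ks)},\qquad0<s\le T.
\end{equation}

\section{Lower bounds for the optimal cost}

In this section $(N,C)$ is any weak solution with $|f|\le R$, and norms are taken over $Q_T$. We set
\[
n=N-N_d,\qquad c=C-C_d,\qquad E=\|n\|_2^2+\|c\|_2^2.
\]
Since $J\ge E/K$, it suffices to bound $E$ from below.

\subsection{A pointwise estimate of the chemical gradient}

Let $c^*$ be the maximal function of $|c|1_{Q_T}$ with respect to the cylinders $\{|t'-t|<r^2,\ |x'-x|<r\}$. The maximal theorem \cite[Chapter I]{Stein} gives $\|c^*\|_2\le K\|c\|_2$.

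\begin{lemma}\label{grad}
Almost everywhere in $Q_T$, $\ |\nabla c|\le KR^{1/2}\max(\sqrt{c^*},c^*)$.
\end{lemma}

\begin{proof}
Let $\lambda\ge R^{1/2}$. The function $g=\partial_tc-\Delta c+\lambda^2c$ satisfies $|g|\le K(R+\lambda^2|c|)$. As $c(0)=0$,
\[
\nabla c(t,x)=\int_0^t\!\!\int_\Omega e^{-\lambda^2s}\,\nabla_x\mathcal G(s,x,y)\,g(t-s,y)\,dy\,ds.
\]
By \eqref{heat}, the kernel is bounded by $Kr^{-3}e^{-\lambda r/K}$, where $r=\max(\sqrt{|s|},|x-y|)$. This is a decreasing function of $r$. Its integral is at most $K/\lambda$, because a cylinder of radius $r$ has measure $2\pi r^4$. Therefore
\[
|\nabla c|\le K(R/\lambda+\lambda c^*).
\]
We conclude by choosing $\lambda=R^{1/2}\max(1,(c^*)^{-1/2})$ at each point.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{main}}

Let $p\in\mathcal C^\infty(\overline{Q_T})$ with $\partial_\nu p=0$ and $p(T)=0$. Subtracting the weak cell equation from the definition of $\rho$, we get
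\[
\iint\rho p=\iint\Big[n\,\partial_tp+(A(N)-A(N_d))\Delta p-c\,\nabla\cdot(\chi(N_d)\nabla p)+(\chi(N)-\chi(N_d))(\nabla C_d+\nabla c)\cdot\nabla p\Big].
\]
We have $|\chi(N)-\chi(N_d)|\le\min(|\sigma||n|+Kn^2,K|n|)$. We use the first bound where $c^*\le1$ and the second elsewhere. Lemma \ref{grad} then gives
\[
|\chi(N)-\chi(N_d)|\,|\nabla c|\le K\ell^{-1}\big(|\sigma||n|\sqrt{c^*}+n^2+|n|c^*\big).
\]
By H\"older's inequality,
\begin{equation}\label{key}
\iint\rho p\le K\big(\|\partial_tp\|_2+\|\nabla p\|_2+\|\Delta p\|_2\big)E^{1/2}+K\ell^{-1}\big(\|\sigma\nabla p\|_4E^{3/4}+\|\nabla p\|_\infty E\big).
\end{equation}
Taking first a fixed $p\in\mathcal C_c^\infty(Q_T)$ with $\iint\rho p=1$, we obtain
\begin{equation}\label{base}
\delta^4\le KE.
\end{equation}

Now let $u$ be admissible in \eqref{S}, with zero spatial mean, and extend it by zero for $t\notin(0,T)$. We regularize it at the scale $\delta$. Let $d$ be the distance to $\partial\Omega$. Choose a smooth $\varpi$ with $\varpi(s)=2-s$ for $s\le1$, $\varpi(s)=0$ for $s\ge3$ and $s+\varpi(s)\ge2$. The map
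\[
\Phi(x)=x+\delta\,\varpi(d(x)/\delta)\nabla d(x)
\]
takes values in $\{d\ge2\delta\}$ and is constant along the normals near $\partial\Omega$. It satisfies $|\Phi-x|\le K\delta$, $|D\Phi|\le K$ and $|D^2\Phi|\le K/\delta$.

Let $u_\delta$ be the mollification of $u$ at the scale $\delta$ in $t$ and $x$. Let $z$ be a smooth cut-off with $z=1$ on $[0,T-\delta]$, $z(T)=0$ and $|z'|\le K/\delta$. Then $p(t,x)=z(t)u_\delta(t,\Phi(x))$ is allowed in \eqref{key}, and
\[
|\nabla p|\le K,\qquad|\partial_tp|+|\Delta p|\le K/\delta,\qquad\|\sigma\nabla p\|_4\le K(\|\sigma\nabla u\|_4+\delta),\qquad\Big|\iint\rho(u-p)\Big|\le K\delta.
\]
The third estimate holds because $\sigma$ is Lipschitz and $|\nabla p|$ is at most $K$ times an average of $|\nabla u|$ over a space-time ball of radius $K\delta$. For the fourth, note that $p$ is within $K\delta$ of $z$ times the mollification of $u$ in time alone, and move that mollification onto $z\rho$.

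From \eqref{key}, \eqref{base} and Young's inequality we deduce
\[
\ell\iint\rho u\le K\big(\delta^4+\delta^2E^{1/2}+(\|\sigma\nabla u\|_4+\delta)E^{3/4}+E\big)\le\|\sigma\nabla u\|_4^4+KE.
\]
Taking the supremum over $u$ gives $\ell S(R)\le KE$. \qed

\subsection{Case of degenerate targets: proof of Theorem \ref{deg}}

We may assume $E\le1$. Testing the second equation with $C$ then gives $\|\nabla C\|_2^2\le KR$. For small $\varepsilon<\min N_0$, let
\[
b(s)=\min(A(s)-A(\varepsilon),0),\qquad B(s)=\int_\varepsilon^sb.
\]
The function $B$ is convex and non-negative, $B(N_0)=0$, and $B\ge K^{-1}\varepsilon^{k+2}$ on $[0,\varepsilon/2]$. Also $b(N)\in L^2(0,T;H^1(\Omega))$, and $\nabla b(N)=0$ a.e.\ on $\{N\ge\varepsilon\}$.

Extend $N$ by $N_0$ for $t<0$. Backward difference quotients and the convexity of $B$ give $\int_0^t\langle\partial_tN,b(N)\rangle\ge\int_\Omega B(N(t))$ for a.e.\ $t$. Hence
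\[
\int_\Omega B(N(t))\le\int_0^t\!\!\int_\Omega\big(\chi(N)\nabla C\cdot\nabla b(N)-|\nabla b(N)|^2\big)\le K\varepsilon^{2r}R.
\]
It follows that $|\{N\le\varepsilon/2\}|\le KR\,\varepsilon^{2r-k-2}$. Take for $\varepsilon$ a small fixed multiple of $R^{-1/(2r-k-2)}$. Then $N>\varepsilon/2$ on at least half of $\{N_d=0\}$, so $E\ge K^{-1}\varepsilon^2$. At saturation, use $b(s)=\max(A(s)-A(1-\varepsilon),0)$. \qed

\section{Construction of nearly optimal controls}

We now assume \eqref{H1}--\eqref{H4}. In this section, norms are taken over $\Omega$ at a fixed time. Our aim is the following result.

\begin{proposition}\label{upper}
There is a weak solution of \eqref{sys} with $|f|\le KR$ and $J(N,C,f)\le K\ell S(R)$.
\end{proposition}

\noindent Applying it with $R/K$ in place of $R$, and using \eqref{S2}, completes the proof of Theorem \ref{main}.

Let $H$ be a primitive of $a/\chi$ on $(0,1)$. In terms of $\psi=C-H(N)$, the cell equation reads
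\begin{equation}\label{psi}
\partial_tN+\nabla\cdot(\chi(N)\nabla\psi)=0.
\end{equation}
For $N_d$ and $\psi_d=C_d-H(N_d)$, the left-hand side equals $\rho$. We shall construct an exact solution of \eqref{psi} and then read off $f$ from the second equation of \eqref{sys}.

\subsection{A discrete transport problem}

The \emph{nodes} $x_k$ are the points of $\delta\mathbb Z^2\cap\Omega$ at distance at least $4\delta$ from $\partial\Omega$. Consider the bilinear hat functions of the lattice $\delta\mathbb Z^2$ whose supports meet $\overline\Omega$. Assign each of them to a node nearest to its centre, and let $\zeta_k$ be the sum of those assigned to $x_k$. Then $\sum_k\zeta_k=1$ on $\overline\Omega$, $|\nabla\zeta_k|\le K/\delta$, and $\zeta_k$ is supported within $K\delta$ of $x_k$. Put $\rho_k(t)=\int_\Omega\rho(t)\zeta_k$.

An \emph{edge} is an ordered pair $e=(k,l)$ with $0<|x_l-x_k|\le K_0\delta$. We fix $K_0$ so that $k$ and $l$ are joined whenever the supports of $\zeta_k$ and $\zeta_l$ meet. The graph is connected and has at most $K\delta^{-2}$ edges. Let $\tau_e$ be the unit vector from $x_k$ to $x_l$, and let $B_e$ be the $2\delta$-neighbourhood of the segment $[x_k,x_l]$. Since $\partial\Omega$ is smooth, $B_e\Subset\Omega$ for small $\delta$.

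Fix a radial mollifier $\pi\ge0$ supported in the unit ball, and set
\[
\pi_k(x)=\delta^{-2}\pi\Big(\frac{x-x_k}\delta\Big),\qquad Y_e(x)=\delta|x_l-x_k|\int_0^1\pi_k(x-s(x_l-x_k))\,ds.
\]
Then $\nabla\cdot(Y_e\tau_e)=\delta(\pi_k-\pi_l)$. Choose $\vartheta_e\in\mathcal C_c^\infty(B_e;[0,1])$ equal to $1$ on the support of $Y_e$. We do this so that the derivatives of $\vartheta_e$ of order $r\ge0$, like those of $Y_e$, are bounded by $K_r\delta^{-r}$.

Each $B_e$ meets a bounded number of the others. We can therefore colour the edges with $L$ colours, $L$ independent of $\delta$, so that edges of the same colour have disjoint sets $B_e$. Choose a time step $h$ such that $I=T/h$ is an integer and
\begin{equation}\label{h}
4L(K_0+3)\delta^4\le h\le8L(K_0+3)\delta^4.
\end{equation}
Let $t_i=ih$ and $\sigma_e^i=\sigma(t_i,x_k)$. Fix $K_1>0$ such that $|\sigma-\sigma_e^i|\le K_1\delta/4$ on $[t_i,t_{i+1}]\times B_e$.

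\begin{lemma}\label{flow}
For $0\le i\le I$ there are numbers $0\le j_e^i\le K_2/\delta$, with $K_2$ independent of $\delta$, such that
\begin{equation}\label{div}
\nabla\cdot\sum_ej_e^iY_e\tau_e=-\sum_k\rho_k(t_i)\pi_k.
\end{equation}
For each $i$, the edges can be divided into wave edges and pulse edges as follows. On wave edges,
\[
|\sigma_e^i|\ge K_1\delta,\qquad0<\eta_e^i:=\delta^2\big(j_e^i/|\sigma_e^i|\big)^{2/3}\le K\delta.
\]
Moreover, the numbers $S_i:=\delta+\delta^2\sum_{\rm pulse}j_e^i+\delta^2\ell^{-1}\sum_{\rm wave}(\eta_e^i)^2$ satisfy
\begin{equation}\label{Si}
S_i\le K,\qquad h\sum_{i<I}S_i\le KS(R).
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $i$ where possible. Minimize $\delta^2\sum_e(g_e+\delta v_e^{4/3})$ over $g_e,v_e\ge0$, subject to
\[
j_e=g_e+|\sigma_e|v_e,\qquad\delta\Big(\sum_{e\text{ into }k}j_e-\sum_{e\text{ out of }k}j_e\Big)=\rho_k(t_i)\quad\text{for all }k.
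\]
These constraints imply \eqref{div}. They are feasible because the graph is connected and $\sum_k\rho_k=0$. Let $W_i$ be the minimum. An optimal flow has no directed cycle, since reducing the flow along a cycle lowers the cost. It is thus a sum of paths from sources to sinks, and $\delta j_e\le\sum_k|\rho_k|\le K_2$.

By Lagrange duality for this convex program with linear constraints, there are numbers $u_k$ such that $D_e=(u_l-u_k)/\delta$ satisfies $|D_e|\le1$ and
\[
W_i=\sum_k\rho_k(t_i)u_k-\frac{27}{256}\,\ell^{-1}\delta^2\sum_e\sigma_e^4(D_e)_+^4.
\]
The function $u^i=\sum_ku_k\zeta_k$, normalized to have zero mean, satisfies
\[
|\nabla u^i|\le K,\qquad\int_\Omega\rho(t_i)u^i=\sum_k\rho_k(t_i)u_k,\qquad\int_\Omega|\sigma(t)\nabla u^i|^4\le K\delta^2\sum_e\sigma_e^4(D_e)_+^4+K\delta^4
\]
for $|t-t_i|\le h$. In particular $W_i\le K$. Now let $u=u^i$ on $(t_i,t_{i+1})$ and use \eqref{S2} with a large fixed $\Lambda$. This gives $h\sum_{i<I}W_i\le KS(R)+K\delta$.

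Call $e$ a wave edge if $K_1^4\delta\le j_e\le\sigma_e^4/\delta^3$. On such an edge, $|\sigma_e|\ge K_1\delta$ and
\[
\ell^{-1}\eta_e^2=\delta(j_e/|\sigma_e|)^{4/3}\le j_e\le K_2/\delta,
\]
so $\eta_e\le K\delta$. On every edge, either $g_e\ge j_e/2$ or $|\sigma_e|v_e\ge j_e/2$. In both cases $3(g_e+\delta v_e^{4/3})$ is at least $\ell^{-1}\eta_e^2$ on a wave edge, and at least $j_e-K_1^4\delta$ on a pulse edge. Hence $S_i\le3W_i+K\delta$, and \eqref{Si} follows from \eqref{S1}.
\end{proof}

Let $j(t,x)$ be the piecewise linear interpolation in time of the fields $\sum_ej_e^iY_e\tau_e$.

\begin{lemma}\label{back}
There is a function $\psi_0$ with $\partial_\nu\psi_0=0$ and $\psi_0(0)=\psi_d(0)$ such that
\begin{equation}\label{bal}
\partial_tN_d+\nabla\cdot(\chi(N_d)\nabla\psi_0+j)=0,
\end{equation}
\[
\|\psi_0-\psi_d\|_2\le K\delta^2,\qquad\|\psi_0\|_{W^{1,\infty}}+\|\partial_t\psi_0\|_{W^{1,\infty}}+\|\Delta\psi_0\|_\infty\le K.
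\]
In particular, $\psi_0\to\psi_d$ uniformly as $\delta\to0$.
\end{lemma}

\begin{proof}
The function $\tilde\rho=\rho+\nabla\cdot j$ has zero mean and vanishes at $t=0$. By \eqref{div}, $|\tilde\rho|+|\partial_t\tilde\rho|\le K$. Let $\psi_0-\psi_d$ be the zero-mean solution of the Neumann problem $-\nabla\cdot(\chi(N_d)\nabla\,\cdot\,)=\tilde\rho$. Then \eqref{bal} holds. The uniform bounds follow from $W^{2,4}$ regularity and from the equation.

For $w\in H^2(\Omega)$, put $\mathcal Iw=\sum_k\zeta_k\int\pi_kw$. Then
\[
\Big|\int_\Omega\tilde\rho w\Big|\le K\|w-\mathcal Iw\|_1+Kh\|w\|_1.
\]
The operator $\mathcal I$ is local at the scale $\delta$. It reproduces constants everywhere, and affine functions outside a boundary strip of width $K\delta$. By the trace theorem, the integral of $|\nabla w|$ over such a strip is at most $K\delta\|w\|_{H^2}$. The local Poincar\'e inequalities of first and second order therefore give $\|w-\mathcal Iw\|_1\le K\delta^2\|w\|_{H^2}$. The $L^2$ estimate follows by duality from $H^2$ regularity.
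\end{proof}

\subsection{Distribution of the flux in time}

We call $[t_i,t_{i+1}]$ the $i$-th \emph{round}. Divide each round into $2L$ equal \emph{slots}, and give two slots to each colour. An edge acts only in its own two slots and only inside $B_e$, so two actions never overlap. We now replace $j$ by a flux $X$ that obeys this rule and has almost the same time integral.

Consider a function $g(t,x,\xi)$, with $t$ in a slot and $\xi\in\mathbb R$. We write $g=\OO(\kappa)$ if
\[
|\partial_t^{r_1}\nabla_x^{r_2}\partial_\xi^{r_3}g|\le K_{r_1r_2r_3}\,\kappa\,h^{-r_1}\delta^{-r_2}\qquad\text{for all }r_1,r_2,r_3\ge0,
\]
with constants independent of $\delta$, of the edge and of the round.\\

\noindent\textbf{Wave edges.} Write $Y_e=y_+^2-y_-^2$, where $y_\pm=(\vartheta_e\pm Y_e)/2$. In the two slots of $e$ we set, respectively,
\begin{equation}\label{Xw}
X=\pm j_e^i\,z(t)^2y_\pm(x)^2\,\tau_e.
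\end{equation}
Here $z=\OO(1)$ is compactly supported in the slot and $\int z^2dt=h$. The integral of this flux over the round is $hj_e^iY_e\tau_e$.\\

\noindent\textbf{Pulse edges.} In a given round, a pulse edge either stays idle or \emph{fires}. A firing will deliver the fixed amount $\theta Y_e\tau_e$, where $\theta=K_2h/\delta\asymp\ell$. Let $\lambda_{e,i}=hj_e^i/\theta\in[0,1]$ on pulse edges, and $\lambda_{e,i}=0$ on wave edges.

We use the fact that the incidence matrix of a union of two laminar families is totally unimodular \cite[Chapter 41]{Sch}. (A family is laminar if any two of its sets are disjoint or nested.) For the array $(\lambda_{e,i})$, the single entries and the initial segments of rows form one such family, and the columns form another. Hence there is an integer array $(\iota_{e,i})$ whose sum over each of these sets lies between the floor and the ceiling of the corresponding sum of $(\lambda_{e,i})$. In particular $\iota_{e,i}\in\{0,1\}$, $\iota_{e,i}=0$ on wave edges, and
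\begin{equation}\label{round}
\Big|\sum_{i'\le i}(\iota_{e,i'}-\lambda_{e,i'})\Big|\le1,\qquad\sum_e\iota_{e,i}\le1+\sum_e\lambda_{e,i}\le KS_i/\delta.
\end{equation}
The edge $e$ fires in round $i$ if $\iota_{e,i}=1$.

To describe a firing we need a pulse profile. For $s$ in the range of $N_d$ and $|y|$ small, the implicit function theorem defines a smooth function $G$ by
\[
G(s,y)=y\,\chi(s+G(s,y)),\qquad G(s,0)=0.
\]
Let $\varepsilon>0$ be small. It will be fixed in Subsection \ref{exact}, independently of $\delta$.

\begin{lemma}\label{prof}
For every $s$ in the range of $N_d$ and every $\mu_0>0$, there is $P\in\mathcal C_c^\infty(\mathbb R)$ with $|P|,|P'|<\varepsilon$ and $\big|\int_{\mathbb R}G(s,P'(\xi))\,d\xi\big|>\mu_0$.
\end{lemma}

\begin{proof}
Suppose that the integral vanishes for all $P$ with $|P|,|P'|<\varepsilon$. Taking the first variation, we see that $\partial_yG(s,P'(\xi))$ is constant in $\xi$, hence equal to $\partial_yG(s,0)=\chi(s)$. Thus $G(s,y)=\chi(s)y$ for small $y$. This makes $\chi$ constant near $s$, contrary to \eqref{H4}. So some $P$ has a non-zero integral, and we add enough translates of it with disjoint supports.
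\end{proof}

Fix $\mu_0\ge2(\theta/\ell)\max_e\|Y_e\|_\infty$, independent of $\delta$. For a firing of $e$ in round $i$, let $s(x)=N_d(t_i,x)$. This function varies by at most $K\delta$ on $B_e$. By compactness of the range of $N_d$, we can choose $P$ in a fixed finite family of profiles so that
\[
\mu(x):=\int_{\mathbb R}G\big(s(x),\vartheta_e(x)P'(\xi)\big)\,d\xi
\]
satisfies $|\mu|\ge\mu_0$ on the support of $Y_e$.

The firing consists of two \emph{passes}, one in each slot of $e$. In the first, $\tau=\tau_e$ and $w=1+\theta Y_e/(\ell\mu)\in[\frac12,\frac32]$, with $w=1$ outside the support of $Y_e$. In the second, $\tau=-\tau_e$ and $w=1$. With $\bar t$ the midpoint of the slot, we set
\begin{equation}\label{pulse}
\xi=\frac{\tau\cdot(x-x_k)}\ell-\frac{t-\bar t}{\ell^2},\qquad\Psi=\vartheta_e\,w\,P(\xi/w),\qquad U=G(s,\partial_\xi\Psi),\qquad X=\ell^{-1}U\tau.
\end{equation}
The functions $\Psi$ and $U$ are $\OO(1)$ and are supported in $B_e\cap\{|\xi|\le K\}$. At each time, this set has area at most $K\delta\ell$. By \eqref{h}, it is empty near both ends of the slot. A pass delivers $\int X\,dt=\ell w\mu\tau$, so the two passes together deliver exactly $\theta Y_e\tau_e$.

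Let $\Gamma_t$ be the union of the sets $B_e\cap\{|\xi|\le K\}$ over the passes in progress at time $t$. By \eqref{round} and \eqref{Si},
\begin{equation}\label{Gam}
|\Gamma_t|\le K\ell S_i\le K\delta^3\qquad\text{in round }i.
\end{equation}

\noindent\textbf{The accumulated difference.} Put $X=0$ wherever no edge acts, and define
\[
Z=\int_0^t(j-X)\,dt',\qquad\bar N=N_d+\nabla\cdot Z.
\]
By \eqref{bal},
\begin{equation}\label{bar}
\partial_t\bar N+\nabla\cdot(\chi(N_d)\nabla\psi_0+X)=0.
\end{equation}
By the trapezoidal rule, the contribution of $e$ to $Z(t_i)$ is $Y_e\tau_e$ times
\[
\frac h2(j_e^i-j_e^0)+\theta\sum_{i'<i}(\lambda_{e,i'}-\iota_{e,i'}).
\]
This number is at most $K\ell$ in absolute value. Within a round, the flux $j$, the fluxes \eqref{Xw} and the completed passes each add $\OO(\ell)$. Hence, outside the sets $B_e$ where a pass is in progress,
\begin{equation}\label{slow}
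\bar N=N_d+\OO(\delta^2),\quad\text{with no dependence on }\xi.
\end{equation}
A pass in progress contributes $-\ell\tau\int_\xi^\infty U\,d\xi'$ to $Z$. The divergence of this term is $U+\OO(\ell/\delta)$. Since $N_d=s+\OO(h)$, on $B_e$ during a pass we have
\begin{equation}\label{fast}
\bar N=s+U+\OO(\delta^2).
\end{equation}

\subsection{Construction of an approximate solution}

We look for a density $N=\bar N+\nabla\cdot M$ and a potential $\psi_0+\Psi$. By \eqref{bar},
\begin{equation}\label{res}
\partial_tN+\nabla\cdot\big(\chi(N)\nabla(\psi_0+\Psi)\big)=\nabla\cdot F,\qquad F=F_1+F_2,
\end{equation}
where
\[
F_1=\partial_tM+\chi(N)\nabla\Psi-X,\qquad F_2=(\chi(N)-\chi(N_d))\nabla\psi_0.
\]
Where no edge acts, we take $M=0$ and $\Psi=0$, so that $F_1=0$. Below, $\nabla_x$ denotes the gradient at fixed $\xi$.\\

\noindent\textbf{During a pass.} We take $M=0$ and $\Psi$ from \eqref{pulse}. The definition of $G$ gives $X=\ell^{-1}\chi(s+U)\partial_\xi\Psi\,\tau$. By \eqref{fast},
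\begin{equation}\label{Fp}
F_1=\ell^{-1}\big(\chi(\bar N)-\chi(s+U)\big)\partial_\xi\Psi\,\tau+\chi(\bar N)\nabla_x\Psi=\OO(1/\delta),
\end{equation}
and this term is supported in $\Gamma_t$.\\

\noindent\textbf{During a wave slot.} We drop the index $i$ and write $\eta=\eta_e$. With the sign of \eqref{Xw}, set
\[
\ell_e=\ell\sqrt\eta,\qquad\tau=\pm\operatorname{sign}(\sigma_e)\tau_e,\qquad\xi=\frac{\tau\cdot x}{\ell_e}-\frac t{\ell_e^2}.
\]
Then $\eta/\ell_e^2=R$ and $\ell_ej_e=|\sigma_e|\eta^2$, so that $X=\ell_e^{-1}\sigma_e(\eta zy_\pm)^2\tau$. Let $\langle\cdot\rangle$ be the mean over a period in $\xi$, and define
\[
\kappa(s,b)=-\Big\langle\frac{b\cos\xi}{\chi(s+b\cos\xi)}\Big\rangle\Big/\Big\langle\frac1{\chi(s+b\cos\xi)}\Big\rangle.
\]
This function is smooth and even in $b$. Hence $\kappa=\kappa_0(s)b^2+\kappa_1(s,b)b^4$, with $\kappa_0=\chi'/(2\chi)$ and $\kappa_1$ smooth.

We claim that there is an amplitude $b(t,x)=\OO(\eta)$, vanishing with $zy_\pm$, such that
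\begin{equation}\label{amp}
\ell_e^{-1}\kappa(\bar N,b)\,\tau=X.
\end{equation}
By \eqref{slow} and the choice of $K_1$, the ratio $\kappa_0(\bar N)/\sigma_e$ is $\OO(1)$ and is bounded below by a positive constant. Therefore
\[
b_0:=\eta zy_\pm\big(\sigma_e/\kappa_0(\bar N)\big)^{1/2}=\OO(\eta),\qquad b_1:=b_0^2/\kappa_0(\bar N)=\OO(\eta^2/\delta)=\OO(\delta).
\]
With $b=b_0\Theta$, equation \eqref{amp} follows from $\Theta^2+b_1\kappa_1(\bar N,b_0\Theta)\Theta^4=1$. The implicit function theorem gives a solution $\Theta$ near $1$ that is smooth in $(\bar N,b_0,b_1)$. This proves the claim.

Put $U=b\cos\xi$. Define $\Psi$ and $M_2$, periodic in $\xi$ and of zero mean, by
\[
\partial_\xi\Psi=\frac{U+\kappa(\bar N,b)}{\chi(\bar N+U)},\qquad\partial_\xi M_2=\ell_e\,\partial_tb\,\sin\xi\;\tau+\chi(\bar N)\nabla_x\Psi.
\]
Both right-hand sides have zero mean, the first by the definition of $\kappa$. We have $\Psi=\OO(\eta)$, and $M_2=\OO(\eta/\delta)$ because $\ell_e/h\le K/\delta$. We take $M=\ell_eb\sin\xi\;\tau+\ell_e^2M_2$. Direct differentiation gives
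\begin{align*}
N&=\bar N+U+\OO(\ell_e\eta/\delta),\\
\partial_tM&=-\ell_e^{-1}U\tau-\chi(\bar N)\nabla_x\Psi+\OO(\eta^2\delta),\\
\chi(N)\nabla\Psi&=\ell_e^{-1}\big(U+\kappa(\bar N,b)\big)\tau+\chi(\bar N)\nabla_x\Psi+\OO(\eta^2/\delta).
\end{align*}
Using \eqref{amp} and $\eta\le K\delta$, we conclude that
\begin{equation}\label{Fw}
F_1=\OO(\eta^2/\delta)=\OO(\eta).
\end{equation}

\noindent\textbf{Global estimates.} The functions $M$, $\Psi$ and $X$ vanish near the ends of every slot, so $N$, $\Psi$ and $F$ are Lipschitz in time. The functions $N-N_d$, $\Psi$ and $F$ vanish at $t=0$ and near $\partial\Omega$. Since $|G(s,y)|\le|y|\max\chi$,
\begin{equation}\label{small}
\|N-N_d\|_\infty+\|\Psi\|_\infty\le(2+\max\chi)\,\varepsilon+K\delta.
\end{equation}

Once the phase $\xi$ is substituted, a space derivative costs a factor $1/\ell$ in a pass and $1/\ell_e$ in a wave. A time derivative costs the square of that factor. The oscillating parts have size $\OO(1)$ and $\OO(\eta)$ respectively, and $1/\ell^2=\eta/\ell_e^2=R$. Together with \eqref{slow}, this gives
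\begin{equation}\label{der}
|\partial_tN|+|\nabla N|^2+|\Delta N|+|\partial_t\Psi|+|\Delta\Psi|\le KR.
\end{equation}
In the same way, \eqref{Fp}, \eqref{Fw} and Lemma \ref{back} give, in round $i$,
\[
|N-N_d|+|\Psi|\le K(\Upsilon+1_{\Gamma_t}),\qquad|F|\le K(\Upsilon+\delta^{-1}1_{\Gamma_t}),\qquad\Upsilon:=\delta^2+\sum_{\rm wave}\eta_e^i1_{B_e},
\]
\[
|\partial_tF|\le KR(1+\delta^{-1}1_{\Gamma_t}),\qquad|\nabla\cdot F|\le KR.
\]
Here $\Upsilon\le K\delta$ and $\|\Upsilon\|_2^2\le K\ell S_i$. By \eqref{Gam}, we have $\delta^{-2}|\Gamma_t|^{5/3}\le K|\Gamma_t|$ and $\delta^{-1}|\Gamma_t|^{2/5}\le K\delta^{1/5}$. Consequently,
\begin{equation}\label{norms}
\|N-N_d\|_2^2+\|\Psi\|_2^2+\|F\|_{6/5}^2\le K\ell S_i,\qquad\|F\|_{5/2}\le K\delta^{1/5},\qquad\|\partial_tF\|_{5/2}\le KR.
\end{equation}

\subsection{Existence of an exact solution}\label{exact}

For each $t$, let $\phi$ be the zero-mean solution of
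\begin{equation}\label{phi}
\nabla\cdot(\chi(N)\nabla\phi+F)=0\quad\text{in }\Omega,\qquad\partial_\nu\phi=0\quad\text{on }\partial\Omega.
\end{equation}
For the smooth positive coefficient $\chi(N_d)$, the conormal problem with data in divergence form satisfies $\|\nabla\phi\|_q\le K_q\|F\|_q$ for $1<q<\infty$, uniformly in $t$ \cite{BW}. By absorption, the same estimate holds for the coefficient $\chi(N)$, with constant $2K_q$, as soon as $\|\chi(N)-\chi(N_d)\|_\infty\le1/(2K_q)$.

We now fix $\varepsilon$. By \eqref{small}, we can do so in such a way that, for small $\delta$:
\begin{itemize}
\item the last condition holds for $q=6/5$ and $q=5/2$;
\item $N$ stays in a fixed compact subset of $(0,1)$;
\item $|H(N)-H(N_d)|+|\Psi|\le\frac14\min C_d$.
\end{itemize}

We apply the estimate to \eqref{phi} and to its time derivative. In the plane, $W^{1,6/5}\subset L^2$ and $W^{1,5/2}\subset L^\infty$. Hence \eqref{der} and \eqref{norms} give
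\begin{equation}\label{phi2}
\|\phi\|_2^2\le K\ell S_i,\qquad\|\phi\|_\infty\le K\delta^{1/5},\qquad\|\partial_t\phi\|_\infty\le K\big(\|\partial_tF\|_{5/2}+\|\partial_tN\|_\infty\|F\|_{5/2}\big)\le KR.
\end{equation}
Equation \eqref{phi} also gives $\|\Delta\phi\|_\infty\le KR+KR^{1/2}\|\nabla\phi\|_\infty$, and both sides are finite by elliptic regularity. From $\phi=e^{s\Delta}\phi-\int_0^se^{s'\Delta}\Delta\phi\,ds'$ and \eqref{heat} we get
\[
\|\nabla\phi\|_\infty\le K\big(s^{-1/2}\|\phi\|_\infty+s^{1/2}\|\Delta\phi\|_\infty\big).
\]
Taking for $s$ a small fixed multiple of $1/R$, we obtain $\|\Delta\phi\|_\infty\le KR$.

Finally, define
\[
C=H(N)+\psi_0+\Psi+\phi,\qquad f=\frac{\partial_tC-\Delta C-\alpha N+\beta C}C.
\]
Since
\[
C-C_d=H(N)-H(N_d)+(\psi_0-\psi_d)+\Psi+\phi,
\]
we have $C\ge\frac12\min C_d$ for small $\delta$. The bounds above then give $|f|\le KR$. By \eqref{res} and \eqref{phi}, equation \eqref{psi} holds. The initial and boundary conditions hold by construction, so $(N,C)$ is a weak solution of \eqref{sys}. Lemma \ref{back}, \eqref{norms}, \eqref{phi2} and \eqref{Si} yield
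\[
J(N,C,f)\le K\ell\,h\sum_{i<I}S_i\le K\ell S(R).
\]
This proves Proposition \ref{upper} and Theorem \ref{main}. \qed

\section{Decay rates and consequences for the optimal control problem}

\subsection{Proof of Theorem \ref{rates}}

By Theorem \ref{main}, it is enough to estimate $S(R)$. The first assertion is \eqref{S1}. Solving a Neumann problem, we fix a bounded field $j_0$ such that $\iint\rho u=\iint j_0\cdot\nabla u$ for all $u\in\UU$.\\

\noindent(i) If $v$ exists, Young's inequality gives $S(R)\le\delta\iint|v|^{4/3}$. Conversely, suppose that $S(R)\le K\delta$. For any $u\in\UU$, the function $\delta u$ is admissible when $R$ is large, so $\iint(\rho u-|\sigma\nabla u|^4)\le K$. Optimizing over the multiples of $u$ gives $|\iint\rho u|\le K\|\sigma\nabla u\|_{L^4(Q_T)}$. The Hahn--Banach theorem then provides $v$. If $\sigma$ has no zero, take $v=j_0/\sigma$.\\

\noindent(ii) If $u$ exists, a fixed multiple of it shows that $S(R)\ge1/K$. Conversely, if $S(R)\ge1/K$, there are admissible functions $u_R$ of zero mean with $\iint\rho u_R\ge1/(2K)$ and $\iint|\sigma\nabla u_R|^4\le KR^{-1/2}$. Any weak-$*$ limit point of $u_R$ has the required properties.\\

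\noindent(iii) Let $w=R^{-1/(8m)}$. The assumption on $\omega$ implies $|\{|\omega|\le y\}|\le Ky$ for all $y>0$. If $|\nabla u|\le1$, then
\[
j_0\cdot\nabla u-R^{1/2}|\sigma\nabla u|^4\le K\min\big(1,\delta|\sigma|^{-4/3}\big)\le K\min\big(1,(w/|\omega|)^{4m/3}\big).
\]
Since $4m/3>1$, integration gives $S(R)\le Kw$.

For the reverse inequality, let $\varrho(t)=\int_{\{\omega(t,\cdot)>0\}}\rho\,dx$ and $u=\varepsilon\operatorname{sign}(\varrho(t))\min(\omega_+,w)$. This function is admissible for small $\varepsilon$, and
\[
S(R)\ge\varepsilon w\Big(\int_0^T|\varrho|\,dt-Kw\Big)-K\varepsilon^4R^{1/2}w^{4m+1}.
\]
As $R^{1/2}w^{4m}=1$, a small fixed $\varepsilon$ gives $S(R)\ge w/K$. \qed

\begin{remark}\label{ex}
Let $a(s)=s(1-s)$ and $\chi=a^2$. Let $\omega:\overline\Omega\to(-\frac12,\frac12)$ be smooth, constant near $\partial\Omega$ and sign-changing, with $0$ as a regular value. Take
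\[
N_d=\tfrac12+g(\omega(x)),\qquad C_d=H(N_d)+t\,\omega(x)+C_*,
\]
with $C_*$ a large constant and the corresponding initial data. Then $\rho=t\,\nabla\cdot(\chi(N_d)\nabla\omega)$ and
\[
\int_{\{\omega>0\}}\rho\,dx=-t\int_{\{\omega=0\}}\chi(N_d)|\nabla\omega|\ne0\qquad\text{for }t>0.
\]
The choices $g\equiv\frac14$, $g(y)=y^m$ and $g\equiv0$ give the rates $R^{-2/3}$, $R^{-1/2-1/(8m)}$ and $R^{-1/2}$ respectively.
\end{remark}

\subsection{Proof of Corollary \ref{cor}}

(a) By Theorem \ref{rates}, the infimum of $J$ over bounded controls is zero. If it were attained, the targets would solve the cell equation, whereas $\rho\not\equiv0$.\\

\noindent(b) Take the constant solution $N=\frac12$, $C=\alpha/(2\beta)$ with $f=0$. Along it, the optimality system of \cite[Section 4.2]{CSSS} reads
\[
\partial_tp+a(\tfrac12)\Delta p+\alpha q+\gamma_N(N-N_d)=0,\qquad\partial_tq+\Delta q-\chi(\tfrac12)\Delta p-\beta q+\gamma_C(C-C_d)=0,
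\]
with no-flux conditions, $p(T)=q(T)=0$, and $\iint Cq\tilde f\ge0$ for all admissible $\tilde f$.

Choose $q=0$ and a small non-zero $p\in\mathcal C_c^\infty(Q_T)$ of zero spatial mean, and let the two equations define $N_d$ and $C_d$. The optimality system then holds for every $R$, and the cost is positive because $\Delta p\not\equiv0$. If $\rho\not\equiv0$, the data satisfy \eqref{H1}--\eqref{H4}, so $V(R)\le KR^{-1/2}$. If $\rho\equiv0$, the targets are themselves produced by a bounded control, so $V(R)=0$ for large $R$. \qed

\section{Conclusion}

Under \eqref{H1}--\eqref{H4}, the optimal cost of the non-convex problem \eqref{sys}--\eqref{cost} is given, up to constants, by the concave problem \eqref{S}. The volume-filling effect enters through the zeros of $\chi'$. A simple curve of critical density that cells must cross changes the rate from $R^{-2/3}$ to $R^{-5/8}$, and flatter barriers slow it further, down to $R^{-1/2}$. The lower bound holds for every control region and for targets with vacuum or saturation. We have not proved matching upper bounds in those two settings, and Theorem \ref{deg} shows that in the second one the answer must also depend on how $a$ and $\chi$ vanish.

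\begin{thebibliography}{99}
\bibitem{BKU} M. Bendahmane, K. H. Karlsen and J. M. Urbano. On a two-sidedly degenerate chemotaxis model with volume-filling effect. \emph{Math. Models Methods Appl. Sci.} 17, 2007.
\bibitem{BGPR} P. Braz e Silva, F. Guill\'en-Gonz\'alez, C. F. Perusato and M. A. Rodr\'iguez-Bellido. Bilinear optimal control for weak solutions of the Keller--Segel logistic model in 2D domains. arXiv:2206.15111.
\bibitem{BW} S.-S. Byun and L. Wang. The conormal derivative problem for elliptic equations with BMO coefficients on Reifenberg flat domains. \emph{Proc. London Math. Soc.} 90, 2005.
\bibitem{CSSS} G. Chamoun, M. Saad, T. Sayah and S. Serhal. Bilinear optimal control for chemotaxis model: The case of two-sidedly degenerate diffusion with volume-filling effect. arXiv:2407.07519.
\bibitem{CD} D. Chaudhuri and A. Dhar. Stochastic pump of interacting particles. \emph{Europhys. Lett.} 94, 30006, 2011.
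\bibitem{DDEM} M. Dierl, W. Dieterich, M. Einax and P. Maass. Phase transitions in Brownian pumps. arXiv:1402.0220.
\bibitem{EI} S. D. Eidel'man and S. D. Ivasishen. Investigation of the Green matrix for a homogeneous parabolic boundary value problem. \emph{Trans. Moscow Math. Soc.} 23, 1970.
\bibitem{GJZ} N. Geltner, A. J\"ungel and M. Zhang. Well-posedness and asymptotic limits for a degenerate Keller--Segel system with volume filling. arXiv:2605.21296.
\bibitem{Gol} R. E. Goldstein. Traveling-wave chemotaxis. \emph{Phys. Rev. Lett.} 77, 1996.
\bibitem{GMR} F. Guill\'en-Gonz\'alez, E. Mallea-Zepeda and M. A. Rodr\'iguez-Bellido. Optimal bilinear control problem related to a chemo-repulsion system in 2D domains. arXiv:1806.10076.
\bibitem{GMRV} F. Guill\'en-Gonz\'alez, E. Mallea-Zepeda, M. A. Rodr\'iguez-Bellido and \'E. J. Villamizar-Roa. Optimal bilinear control restricted to the three-dimensional chemo-repulsion model with potential production. arXiv:2603.18900.
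\bibitem{HP} T. Hillen and K. Painter. Global existence for a parabolic chemotaxis model with prevention of overcrowding. \emph{Adv. in Appl. Math.} 26, 2001.
\bibitem{JL} K. M. Jansons and G. D. Lythe. Stochastic Stokes drift. \emph{Phys. Rev. Lett.} 81, 1998.
\bibitem{LW} Ph. Lauren\c cot and D. Wrzosek. A chemotaxis model with threshold density and degenerate diffusion. In \emph{Nonlinear Elliptic and Parabolic Problems}, Birkh\"auser, 2005.
\bibitem{Liu} W. Liu. An approximation algorithm for nonholonomic systems. \emph{SIAM J. Control Optim.} 35, 1997.
\bibitem{MS} V. Maz'ya and T. Shaposhnikova. On pointwise interpolation inequalities for derivatives. \emph{Math. Bohem.} 124, 1999.
\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.
\bibitem{Sch} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Stein} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
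\end{thebibliography}
\end{document}
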